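# The Optimality of Gradient Methods for High-Dimensional Compositional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) and its accelerated variants reach the minimax rate on broad classes of quadratic problems. The standard model for what neural networks gain over such problems is regression with a $d$-variate target composed of $\beta$-smooth functions of $t$ variables. Its minimax rate $n^{-2\beta/(2\beta+t)}$ does not depend on $d$, but the estimators known to attain it solve a nonconvex problem globally. We study what efficient methods can attain. For $\beta\ge1$, the answer is governed by the effective dimension

$$d_*=t+\frac{d-t}{\beta}.$$

(i) One pass of SGD on polynomially many quadratic problems, followed by a selection step, attains $n^{-2\beta/(2\beta+d_*)}$ up to logarithms, for compositions of any fixed depth. (ii) This rate is optimal among all statistical query algorithms, which include gradient methods with inexact gradients on any architecture. (iii) Under standard hardness assumptions, no polynomial-time estimator escapes the curse of dimensionality. For Lipschitz components, none improves on the exponent of SGD on a single quadratic problem, uniformly over the size of the composition.

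## 1 Introduction

A central aim of the theory of SGD is to identify the learning problems on which it is statistically optimal. Zhang et al. (2024) pose this question and study it for quadratic objectives with power-law spectra. They show that momentum enlarges the region where the minimax rate is reached, and they conjecture that harder problems need more computation. Wan and Fang (2026) reach the minimax rate for all power laws, up to logarithms, by adding a preconditioner.

Quadratic objectives describe neural networks only in the kernel regime. Beyond that regime, the usual benchmark is the regression model

$$y=f(x)+\varepsilon,\qquad x\sim\mathrm{Unif}[0,1]^d,\qquad \varepsilon\sim\mathcal N(0,1),\tag{1.1}$$

where the noise is independent of $x$ and $f$ is a composition of $\beta$-smooth functions of $t\le d$ variables each. Least squares over deep networks attains the rate $n^{-2\beta/(2\beta+t)}$ up to logarithms, whatever $d$ is (Schmidt-Hieber, 2020). This theorem is widely read as an explanation of how deep learning avoids the curse of dimensionality. It concerns a global minimizer, however, and it leaves open whether SGD or any efficient algorithm can do as well.

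We show that they cannot, under the hardness assumptions stated below, and we find the exact rate that replaces the minimax one for statistical query methods. Write

$$d_*=t+\frac{d-t}{\beta},\qquad \alpha_*=\frac{2\beta}{2\beta+d_*}.$$

The best risk is $n^{-\alpha}$ up to logarithms, with $\alpha$ as follows.

| Methods | Best exponent $\alpha$ |
|---|---|
| (Accelerated, preconditioned) SGD on one quadratic problem | $2\beta/(2\beta+d)$ |
| **Statistical query algorithms with polynomially many queries** | $2\beta/(2\beta+d_*)$ |
| All estimators | $2\beta/(2\beta+t)$ |

Thus learning features divides the $d-t$ excess dimensions by $\beta$, but does not remove them.

The rate has a simple origin. A $\beta$-smooth function can oscillate at wavelength $1/m$ with amplitude $m^{-\beta}$. A second such function can react nonlinearly to this oscillation, at amplitude $m^{-\beta^2}$. At that amplitude, a composition can hide a parity of all $d$ coordinates. The main point of our upper bound is that no deeper composition is harder than this one.

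### 1.1 Our Contributions

- We give a one-pass, polynomial-time estimator with exponent $\alpha_*$ for compositions of any fixed size and unknown architecture (Theorem 1).
- We prove a matching, unconditional lower bound for statistical query algorithms (Theorem 2).
- Under standard assumptions, we bound the exponent of every polynomial-time estimator, including SGD on any network of polynomial size. The bound is within a factor 3 of $\alpha_*$ in general, and is sharp for $\beta=1$ as the size of the composition grows (Theorem 3).

## 2 Related Works

**(Accelerated) SGD for quadratic problems.** Optimal rates under power-law conditions appear in Dieuleveut and Bach (2016), Zhang et al. (2024), and Wan and Fang (2026). These methods are linear in the labels. Our algorithm uses such problems as building blocks. We do not revisit the power-law conjecture of Zhang et al. (2024).

**Compositional regression.** Dimension-free rates are due to Horowitz and Mammen (2007), Bauer and Kohler (2019), Schmidt-Hieber (2020), and Kohler and Langer (2021). The computational question is raised in the discussions by Shamir (2020) and Ghorbani et al. (2020). Giordano et al. (2022) show that Gaussian process methods are suboptimal on such classes. We know of no earlier polynomial-time estimator that beats $n^{-2\beta/(2\beta+d)}$ on the whole class.

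The work closest to our upper bound is Juditsky et al. (2009). They estimate a univariate function of one $d$-variate function, at low smoothness, by adapting locally to a single index. An exponent of the same form as $\alpha_*$ with $t=1$ appears there as a *statistical* sup-norm rate, in part of their parameter range. We borrow the idea of local adaptation. Products of different features arise in deep compositions, and we handle them with the sparse grids of Smolyak (1963). Our selection step is the minimum distance rule of Yatracos (1985).

**Computational lower bounds.** Statistical queries were introduced by Kearns (1998), with variance-dependent tolerances by Feldman et al. (2017). Our use of hypercontractivity follows the tensor PCA bounds of Dudeja and Hsu (2021). Our reductions use a change of channel in the style of Brennan et al. (2018), and the tree construction of Goldreich et al. (1986). Daniely and Vardi (2021) derive hardness of learning networks from local pseudorandom generators, and Barzilai and Shamir (2026) prove direct lower bounds for SGD on multi-index models. Those results let the dimension grow. Here the dimension is fixed, and smoothness limits the amplitude of every hidden computation.

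## 3 Problem Setup and Preliminaries

**Notations.** Constants $c,C>0$ depend only on the class parameters $(d,t,\beta,W,L)$. We write $\lesssim$ for an inequality up to a factor $C(\log n)^C$. The norm $\|\cdot\|$ is that of $L^2([0,1]^d)$, and $[m]=\{0,\dots,m-1\}$. Put $s=\lceil\beta\rceil-1$. We write $\|g\|_\beta\le L$ if all derivatives of $g$ of order at most $s$ are bounded by $L$, and those of order $s$ are $(\beta-s)$-Hölder with constant $L$.

**Definition 1.** Let $1\le t\le d$, $\beta\ge1$, $L\ge1$ and $W\ge1$. The class $\mathcal F_W$ consists of the functions

$$f=\sum_{v=1}^W a_vz_v,\qquad z_v=g_v(u_v),\qquad u_v=B_v\,(x,z_1,\dots,z_{v-1})\in\mathbb R^t.$$

Here each *gate* $g_v:\mathbb R^t\to\mathbb R$ has $\|g_v\|_\beta\le L$, and the $a_v$ and the entries of the matrices $B_v$ lie in $[-L,L]$.

Since $\beta\ge1$, the chain rule shows that $f$ and the coordinates of each $u_v$ have $\beta$-norm at most $C$ on the cube. The risk of an estimator $\hat f$ from $n$ independent samples of (1.1) is $\mathbb E\|\hat f-f\|^2$.

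**Remark 1.** For suitable $W$ and $L$, the class contains every hierarchical composition model of fixed size whose components are $\beta$-smooth and $t$-variate. For $t\ge2$ it is also contained in such a model, because linear combinations can be formed by binary additions. For $t=1$ it contains projection pursuit and additive models with unknown link. Its minimax risk is $n^{-2\beta/(2\beta+t)}$ up to logarithms (Schmidt-Hieber, 2020, treating the $B_v$ as infinitely smooth layers).

We compare three families of methods.

*Linear estimators* are affine in the labels, given the inputs and any internal randomness. Least squares SGD on fixed features is linear, with any momentum, step sizes and preconditioner that do not depend on the labels.

*SQ$(n)$ algorithms* adaptively submit functions $\phi(x,y)$. A valid oracle returns any number within $(\mathbb E_f\phi^2/n)^{1/2}$ of $\mathbb E_f\phi$, and any number at all if $\mathbb E_f\phi^2=\infty$. This tolerance is the scale of the sampling error of $n$ observations. Each coordinate of the gradient of a population loss is such a mean. So $T$ steps of any first-order method on any model with $P$ parameters amount to $PT$ queries, if the gradient coordinates are known only to this accuracy.

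*Polynomial-time estimators* read their samples to polynomially many bits and output a circuit for $\hat f$. SGD on exact individual samples belongs here. It can emulate any polynomial-time learner (Abbe and Sandon, 2020), so it is not covered by SQ bounds in general.

### 3.1 Algorithm

Set

$$m=\big\lceil n^{1/(2\beta^2+\beta d_*)}\big\rceil,\qquad J=\lfloor(\beta-1)\log_2m\rfloor,$$

and split $[0,1]^d$ into $m^d$ cubes $Q$ of side $1/m$. The constants $C_0$ and $r$ below are those of Lemma 1.

Let $\mathcal P$ be the set of tuples $p=(p_1,\dots,p_W)$ of polynomial maps $\mathbb R^d\to\mathbb R^t$ of degree at most $s$, whose coefficients are multiples of $1/n$ in $[-C_0,C_0]$. Then $|\mathcal P|\le n^C$. The map $p_v$ is a guess for $u_v$ on a cube.

Given $Q$, $p$ and $\mathbf j\in\mathbb N^W$, partition $Q$ by recording, for each $v$, which cube of the grid $2^{-j_v}m^{-1}\mathbb Z^t$ contains $p_v(x)$. Let $V_j^r(Q,p)$ be the span of the piecewise polynomials of degree at most $r$ on all these partitions with $|\mathbf j|=\sum_vj_v\le j$.

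Each $p_v(Q)$ has diameter at most $C/m$, so a partition has at most $C2^{t|\mathbf j|}$ parts. The partitions indexed by $\mathbf j$ and $\mathbf j'$ are both refined by the one indexed by their coordinatewise maximum. Hence

$$\dim V_J^r\le C(J+1)^W2^{tJ}\lesssim m^{t(\beta-1)},\qquad V_j^r\cdot V_{j'}^{r'}\subseteq V_{j+j'}^{r+r'}.\tag{3.1}$$

Let $\bar x$ be the center of the grid cube of side $1/(mn)$ that contains $x$. Put

$$\bar V(Q,p)=\{x\mapsto\phi(\bar x)\mathbf 1_Q(x):\phi\in V_J^r(Q,p)\}.$$

Gram–Schmidt on this grid gives an orthonormal basis $\psi=(\psi_1,\dots,\psi_k)$ of $\bar V(Q,p)$ in polynomial time.

**Algorithm 1.**

1. *Fit.* For all $(Q,p)$ in parallel, use the first half of the samples to run SGD on the quadratic loss $\frac12|w|^2-y\langle w,\psi(x)\rangle$:
$$w_i=w_{i-1}-\tfrac1i\big(w_{i-1}-y_i\psi(x_i)\big).$$
Let $f_{Q,p}=\langle w,\psi\rangle$, where $w$ is the last iterate.
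2. *Compare.* Let $\mathcal U_Q$ be the set of nonzero differences $f_{Q,p}-f_{Q,p'}$, scaled to unit norm. For each $\phi\in\mathcal U_Q$, use the second half to compute a median-of-means estimate $\hat\mu(\phi)$ of $\mathbb E[y\phi(x)]$, with $C\log n$ blocks.
3. *Select.* On each cube, choose $\hat p(Q)$ minimizing
$$\Delta_Q(p)=\max_{\phi\in\mathcal U_Q}|\langle f_{Q,p},\phi\rangle-\hat\mu(\phi)|.$$
Output $\sum_Qf_{Q,\hat p(Q)}$, clipped to $[-WL^2,WL^2]$.

In the SQ version, the coordinates of $w$ and the numbers $\hat\mu(\phi)$ are the answers to the queries $y\psi_i(x)$ and $y\phi(x)$.

## 4 Main Results

### 4.1 Upper Bound

**Theorem 1.** Algorithm 1 makes one pass over the data, runs in time $n^C$, and satisfies

$$\sup_{f\in\mathcal F_W}\mathbb E\|\hat f-f\|^2\le C(\log n)^C\,n^{-\alpha_*}.$$

Its SQ$(n)$ version makes at most $n^C$ queries and satisfies the same bound for every valid oracle.

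The exponent $\alpha_*$ does not depend on $W$. The degree of the running time does, and we do not propose the algorithm as a practical one.

### 4.2 Computational Lower Bounds

Put $W_0=d-t+2^{d-t}$.

**Theorem 2.** Let $W\ge W_0$ and $n\ge C$. For every randomized SQ$(n)$ algorithm making at most $R$ queries, there are $f\in\mathcal F_W$ and a valid oracle such that

$$\mathbb E\|\hat f-f\|^2\ge c\,\big[n\,(2+\log R)^d\big]^{-\alpha_*}.$$

So even $\exp(n^{o(1)})$ queries do not improve the exponent. To cover all efficient algorithms, we use two standard assumptions.

**Assumption 1 (noisy XOR; see Feige, 2002; Alekhnovich, 2003; Daniely, 2016).** Draw $\sigma_1,\dots,\sigma_d\in\{\pm1\}^m$ uniformly. A sample consists of a uniform $\kappa\in[m]^d$ and the label $\prod_j\sigma_j(\kappa_j)$, flipped with probability $1/4$. For every $\epsilon>0$, no polynomial-time test distinguishes $m^{d/2-\epsilon}$ such samples from samples with uniform labels, with both error probabilities tending to zero.

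This form follows from the usual one on $dm$ variables. Split the variables into $d$ blocks and keep the constraints whose $j$-th variable lies in block $j$.

**Assumption 2 (local generators; see Goldreich, 2000; Jain et al., 2021).** For some constants $k_0$ and $\delta_0>0$, there are maps $\{0,1\}^S\to\{0,1\}^{\lceil S^{1+\delta_0}\rceil}$ with two properties. Each output bit depends on at most $k_0$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string only with advantage $S^{-\omega(1)}$.

**Theorem 3.** Suppose a polynomial-time estimator has worst-case risk $O(n^{-\alpha})$ over $\mathcal F_W$.

(a) Under Assumption 1, if $W\ge W_0$, then $\displaystyle\alpha\le\frac{4\beta^2}{2\beta^2+d}$.

(b) Under Assumption 2, if $\beta=1$, then for every $\epsilon>0$ there is $W(\epsilon,d)$ such that $W\ge W(\epsilon,d)$ implies $\displaystyle\alpha\le\frac2{2+d}+\epsilon$.

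**Remark 2.** The curse of dimensionality does not come from the size of $W_0$. If $t\ge2$, then $2d+1$ gates suffice for Theorem 3(a), and for Theorem 2 with $d_*$ replaced by $d/\beta$ (Appendix B).

### 4.3 Optimality Analysis of Gradient Methods

The baseline is a single quadratic problem. Step 1 of Algorithm 1, run on piecewise polynomials of degree $s$ on cubes of side about $n^{-1/(2\beta+d)}$, gives the classical risk $O(n^{-2\beta/(2\beta+d)})$. Momentum and preconditioning cannot improve on it, by a standard argument that we include for completeness.

**Proposition 4.** Every linear estimator has worst-case risk at least $c\,n^{-2\beta/(2\beta+d)}$ over $\mathcal F_W$.

Three conclusions follow for $W\ge W_0$.

*Gradient methods in the SQ model reach the minimax exponent if and only if $d=t$.* By Theorems 1 and 2, their best exponent is exactly $\alpha_*$.

*Learning features helps when $\beta>1$, and not when $\beta=1$.* If $\beta>1$ and $d>t$, then $d_*<d$, so Algorithm 1 beats every linear estimator by a power of $n$. If $\beta=1$, then $d_*=d$. In that case Theorem 3(b) shows that SGD on one quadratic problem has the best exponent that polynomial-time estimators attain for all $W$.

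*Under Assumption 1, the curse of dimensionality holds for all efficient estimators.* The minimax rate is unattainable once $d>2\beta(\beta+t)$. Moreover,

$$\frac1{\alpha_*}\le2\cdot\frac{2\beta^2+d}{4\beta^2}+\frac{2\beta+t}{2\beta}.$$

Combining Theorem 3(a) with the minimax bound, the best polynomial-time exponent therefore lies in $[\alpha_*,3\alpha_*]$. It is of order $\beta^2/d$ as $d\to\infty$. For example, with $\beta=t=2$ and $d=100$, the minimax exponent is $2/3$, while the best polynomial-time exponent lies between $4/55$ and $4/27$.

## 5 Proof of Main Theorems

The proofs of the three lemmas and of Proposition 4 are in the appendices.

### 5.1 Proof of Theorem 1

The key fact is that, on each cube, a composition of any fixed depth is close to one of polynomially many small linear spaces.

**Lemma 1.** There are constants $C_0$ and $r$ with the following property. For every $f\in\mathcal F_W$ and every cube $Q$, some $p_Q\in\mathcal P$ and $\phi\in V_J^r(Q,p_Q)$ satisfy $\sup_Q|f-\phi|\lesssim m^{-\beta^2}$.

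Fix $f$. Since $f$ is Lipschitz and $1/n\le Cm^{-\beta^2}$, the squared distance from $f\mathbf 1_Q$ to $\bar V(Q,p_Q)$ is $\lesssim m^{-d-2\beta^2}$.

Every $\phi$ of unit norm has $\mathbb E[y\phi]=\langle f,\phi\rangle$ and $\mathbb E[y^2\phi^2]\le C$. The SGD iterate is the running mean of $y_i\psi(x_i)$. By (3.1), the error $e_Q=\|f_{Q,p_Q}-f\mathbf 1_Q\|$ therefore satisfies

$$\mathbb Ee_Q^2\lesssim m^{-d-2\beta^2}+m^{t(\beta-1)}/n.\tag{5.1}$$

The same bound holds for valid oracle answers.

Condition on the first half of the sample. For variables of bounded variance, a median of means with $O(\log(1/\delta))$ blocks has error $O(\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$ (Lugosi and Mendelson, 2019). So with probability $1-n^{-2}$, all of the at most $n^C$ estimates $\hat\mu(\phi)$ are accurate to $\eta=C\sqrt{\log n/n}$. Oracle answers always are.

On this event,

$$\Delta_Q(\hat p)\le\Delta_Q(p_Q)\le e_Q+\eta.$$

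Testing against the normalized difference of these two candidates gives $\|f_{Q,\hat p}-f_{Q,p_Q}\|\le2(e_Q+\eta)$. Hence the error on $Q$ is at most $3e_Q+2\eta$.

Clipping does not increase the error, and it bounds the error on the exceptional event. Sum (5.1) over the cubes and use $d+t(\beta-1)=\beta d_*$:

$$\mathbb E\|\hat f-f\|^2\lesssim m^{-2\beta^2}+m^{\beta d_*}/n\le Cn^{-\alpha_*}.\qquad\blacksquare$$

### 5.2 Proof of Theorem 2

For an integer $m\ge2$, put $M=m\lceil m^{\beta-1}\rceil$ and $A=M^{-\beta}$, so that $cm^{-\beta^2}\le A\le m^{-\beta^2}$. Split each of the first $t$ axes into $M$ intervals and each remaining axis into $m$ intervals. This gives $N=M^tm^{d-t}\ge m^{\beta d_*}$ cells, indexed by $\kappa=(\kappa_1,\dots,\kappa_d)$.

**Lemma 2.** There is an efficiently computable function $\Psi$, the same on every cell up to translation, with $|\Psi|\le A$ and $\|\Psi\|^2\ge cA^2$, such that the following holds. For all sign functions $\tau,\sigma_{t+1},\dots,\sigma_d$, let

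$$\chi(\kappa)=\tau(\kappa_1,\dots,\kappa_t)\prod_{j>t}\sigma_j(\kappa_j).$$

Then the function $f$ equal to $\chi(\kappa)\Psi$ on each cell $\kappa$ belongs to $\mathcal F_{W_0}$.

Put $q=2+\log R$ and

$$m=\big\lceil(40e^2q^dn)^{1/(2\beta^2+\beta d_*)}\big\rceil,\qquad\text{so that}\qquad\frac{10e^2q^dA^2}{N}\le\frac1{4n}.$$

Draw all the signs independently and uniformly. Let $P_0$ be the law under which $x$ is uniform and $y$ is an equal mixture of $\mathcal N(\pm\Psi(x),1)$. On cell $\kappa$,

$$\frac{dP_f}{dP_0}=1+\chi(\kappa)\tanh(\Psi(x)y).\tag{5.2}$$

On the event $E=\{|y|\le1/A\}$, this ratio is at least $1/5$. Since $1/A\ge n^c$, we also have $P_f(E^c)\le1/(4n)$ for $n\ge C$.

**A reference answer.** For a query $\phi$, set $v(\phi)=\mathbb E_0[\phi\mathbf 1_E]$. If $\mathbb E_0[\phi^2\mathbf 1_E]=\infty$, then $\mathbb E_f\phi^2=\infty$ for every $f$ in the family, so every answer is valid and we set $v(\phi)=0$.

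Otherwise, define

$$b_\kappa=\mathbb E_0[\phi\,\mathbf 1_E\mathbf 1_\kappa\tanh(\Psi y)],\qquad X_\phi=\sum_\kappa\chi(\kappa)b_\kappa.$$

Whenever $\mathbb E_f\phi^2<\infty$, equation (5.2) gives

$$\mathbb E_f\phi-v(\phi)=\mathbb E_f[\phi\mathbf 1_{E^c}]+X_\phi.$$

By Cauchy–Schwarz, the first term is at most $\frac12(\mathbb E_f\phi^2/n)^{1/2}$ in absolute value. Also $\mathbb E_0[\mathbf 1_\kappa\Psi^2y^2]\le2A^2/N$, so for every $f$ in the family,

$$|b|^2\le\frac{2A^2}N\,\mathbb E_0[\phi^2\mathbf 1_E]\le\frac{10A^2}N\,\mathbb E_f\phi^2.$$

Distinct cells give distinct monomials $\chi(\kappa)$, of degree $d-t+1\le d$, so $\|X_\phi\|_2=|b|$. A multilinear polynomial $X$ of degree at most $d$ in uniform signs satisfies $\|X\|_q\le(q-1)^{d/2}\|X\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). By Markov's inequality,

$$|X_\phi|\le e\,q^{d/2}|b|\tag{5.3}$$

with probability at least $1-e^{-q}$. By the choice of $m$, (5.3) implies that $v(\phi)$ is a valid answer.

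**The oracle.** Let the oracle return $v(\phi)$ when this is valid, and $\mathbb E_f\phi$ otherwise. Fix the algorithm's randomness and run it with the answers $v(\phi)$. This produces at most $R$ queries and an output $\hat f_0$, none of which depends on the signs.

Let $\mathcal G$ be the event that (5.3) holds for all of these queries to which it applies. Then $\mathbb P(\mathcal G)\ge1-Re^{-q}\ge1/2$, and on $\mathcal G$ the true output is $\hat f_0$.

The event $\mathcal G$ is invariant under $\tau\mapsto-\tau$, which sends $f$ to $-f$. Since $\|\hat f_0-f\|^2+\|\hat f_0+f\|^2\ge2\|\Psi\|^2$, the average risk is at least

$$\tfrac12\|\Psi\|^2\ge cm^{-2\beta^2}\ge c\,(nq^d)^{-\alpha_*}.\qquad\blacksquare$$

### 5.3 Proof of Theorem 3

Both parts use the following observation. Let $f=\chi\Psi$ with $\chi$ sign-valued, and draw $x$ with density $\Psi^2/\|\Psi\|^2$. A wrong sign forces $|\hat f-f|\ge|\Psi|$, so

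$$\mathbb P_x\big(\operatorname{sign}(\hat f(x)\Psi(x))\ne\chi(x)\big)\le\|\hat f-f\|^2/\|\Psi\|^2.\tag{5.4}$$

All sampling steps below can be carried out in polynomial time, to the precision that the estimator reads, with total variation error $o(1)$.

**Part (a).** Suppose $\alpha>4\beta^2/(2\beta^2+d)$, and take $A$ and $\Psi$ from Lemma 2. Set $n=\lfloor m^{d/2+\beta^2-2\epsilon}\rfloor$, with $\epsilon\in(0,d/4)$ so small that $n^{-\alpha}=o(A^2)$.

Now let $\kappa\in[m]^d$ index the cubes of side $1/m$. Since $m$ divides $M$, we can choose $\tau$ in Lemma 2 so that

$$f=\chi(\kappa)\Psi\ \text{ on cube }\kappa,\qquad\chi(\kappa)=\prod_{j=1}^d\sigma_j(\kappa_j),$$

where the $\sigma_j$ are the hidden signs of the XOR instance.

Put $\delta=A\log m$, and generate each of $n$ regression samples as follows.

1. With probability $2\delta$, take a fresh XOR sample $(\kappa,\ell)$. Otherwise draw $\kappa$ and $\ell\in\{\pm1\}$ uniformly.
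2. Draw $x$ uniformly from cube $\kappa$.
3. Draw $y$ from the density
$$p_0(y\mid x)\Big[1+\ell\,\delta^{-1}\tanh(\Psi(x)y)\,\mathbf 1\{|y|\le\log m\}\Big],$$
where $p_0$ is the conditional density under $P_0$.

This density is nonnegative because $|\Psi|\le A$. It integrates to one because the added term is odd in $y$.

In the planted case, $\mathbb E[\ell\mid\kappa]=\delta\chi(\kappa)$. By (5.2), the $n$ samples are then within total variation distance $nP_0(|y|>\log m)=o(1)$ of true samples from $f$. The expected number of XOR samples used is $2\delta n=O(m^{d/2-2\epsilon}\log m)$. So with probability $1-o(1)$, half of the $m^{d/2-\epsilon}$ available samples suffice.

Run the estimator. For each sample $(\kappa,\ell)$ in the other half, draw $x$ in cube $\kappa$ with density proportional to $\Psi^2$, and predict $\ell$ by $\operatorname{sign}(\hat f(x)\Psi(x))$.

In the planted case, $\|\hat f-f\|^2=o(\|\Psi\|^2)$ in probability. By (5.4), the fraction of correct predictions tends to $3/4$. With uniform labels, it tends to $1/2$. This contradicts Assumption 1.

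**Part (b).** Put $K=\lceil2/\epsilon\rceil$ and $m=S^K$. Compose the generator of Assumption 2 with itself a constant number of times. This gives a generator $G:\{0,1\}^S\to(\{0,1\}^S)^m$ of constant locality $k$, with blocks $G_0,\dots,G_{m-1}$.

For a uniform seed $\xi$ and $\kappa\in[m]^d$, let $\chi(\kappa)\in\{\pm1\}$ encode the first bit of $G_{\kappa_d}\circ\cdots\circ G_{\kappa_1}(\xi)$. The whole table $\chi$ is pseudorandom. Indeed, replace the outputs of the at most $dm^{d-1}$ calls to $G$ by uniform strings, one at a time from the root. Each replacement changes a circuit's acceptance probability by $S^{-\omega(1)}$ (Goldreich et al., 1986).

**Lemma 3.** There are $W=W(k,d)$ and $A=c_{k,d}\,m^{-1}S^{-d-1}\le1/(4m)$ such that the following holds. On cube $\kappa$, put

$$\Psi(x)=A\min_j\big(1-|4(mx_j-\kappa_j)-2|\big)_+.$$

Then $f=\chi\Psi$ belongs to $\mathcal F_W$ with $\beta=t=L=1$, for every seed.

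Suppose $\alpha>2/(2+d)+\epsilon$, and set $n=m^{d+2}$. Then $\|\Psi\|^2\ge c_dA^2$ and $n^{-\alpha}=o(A^2)$.

Given a table $\chi$, a test simulates $n$ samples from $\chi\Psi$ and runs the estimator. It then draws $x$ with density proportional to $\Psi^2$, and accepts if $\operatorname{sign}\hat f(x)=\chi(x)$.

For the pseudorandom table, Lemma 3 and (5.4) give acceptance probability $1-o(1)$. For a uniform table, condition on $x$ and on the signs of all other cubes. The two values of the remaining sign give sample laws with KL divergence at most $2nA^2m^{-d}\le1/8$. By Pinsker's inequality, the test accepts with probability at most $5/8$. This contradicts pseudorandomness. $\blacksquare$

## 6 Conclusion

For compositional regression, the optimal rate of gradient methods in the SQ model is that of dimension $t+(d-t)/\beta$. It is attained by selecting among quadratic problems. Under standard assumptions, the dimension-free minimax rate is out of reach of every efficient algorithm once $d$ is large.

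For $\beta>1$, we determine the polynomial-time exponent only within a factor 3. Spectral methods can beat statistical queries on tensor problems (Dudeja and Hsu, 2021), so its exact value may exceed $\alpha_*$. It is also open whether SGD on a standard architecture attains $\alpha_*$.

## References

- E. Abbe and C. Sandon (2020). On the universality of deep learning. *NeurIPS*.
- M. Alekhnovich (2003). More on average case vs approximation complexity. *FOCS*.
- D. Barzilai and O. Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- B. Bauer and M. Kohler (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47.
- M. Brennan, G. Bresler and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- A. Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
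- A. Daniely and G. Vardi (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- A. Dieuleveut and F. Bach (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.
- R. Dudeja and D. Hsu (2021). Statistical query lower bounds for tensor PCA. *JMLR* 22.
- U. Feige (2002). Relations between average case complexity and approximation complexity. *STOC*.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- B. Ghorbani, S. Mei and A. Montanari (2020). Discussion of Schmidt-Hieber (2020). *Ann. Statist.* 48.
- M. Giordano, K. Ray and J. Schmidt-Hieber (2022). On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*.
- O. Goldreich (2000). Candidate one-way functions based on expander graphs. *ECCC*.
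- O. Goldreich, S. Goldwasser and S. Micali (1986). How to construct random functions. *J. ACM* 33.
- J. Horowitz and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.
- A. Jain, H. Lin and A. Sahai (2021). Indistinguishability obfuscation from well-founded assumptions. *STOC*.
- A. Juditsky, O. Lepski and A. Tsybakov (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- M. Kohler and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.
- G. Lugosi and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
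- J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- O. Shamir (2020). Discussion of Schmidt-Hieber (2020). *Ann. Statist.* 48.
- S. Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.
- H. Wan and C. Fang (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- H. Zhang, Y. Liu, Q. Chen and C. Fang (2024). The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745.

## Appendix A: Deferred Proof of Lemma 1

Put $H=1/m$ and $h=H^\beta$, so that $2^J\le H/h<2^{J+1}$. Let $p_v$ be the Taylor polynomial of degree $s$ of $u_v$ at a corner of $Q$, with its coefficients rounded to multiples of $1/n$. For a suitable $C_0$, we have $p\in\mathcal P$, and $\delta_v=u_v-p_v$ satisfies

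$$\sup_Q|\delta_v|\le Ch.\tag{A.1}$$

All distances below are in the sup norm on $Q$. Call a function $\phi$ *regular* if, for some degree $r$ depending only on the class parameters,

$$\operatorname{dist}(\phi,V_j^r)\lesssim2^{-\beta j}\qquad(0\le j\le J).$$

Call it *bounded* if $\sup_Q|\phi|\lesssim1$. Polynomials of bounded degree are regular, whatever their coefficients. So are linear combinations of regular functions with bounded coefficients. We use these rules and the next one only a constant number of times.

**Products of bounded regular functions are bounded and regular.** Let $\phi_i,\phi'_i\in V_i^r$ be approximants of $\phi$ and $\phi'$. Put $D_0=\phi_0$ and $D_i=\phi_i-\phi_{i-1}$, so that $|D_i|\lesssim2^{-\beta i}$. Then

$$\phi\phi'-\sum_{i=0}^jD_i\phi'_{j-i}=(\phi-\phi_j)\phi'+\sum_{i=0}^jD_i(\phi'-\phi'_{j-i}).$$

The sum on the left lies in $V_j^{2r}$ by (3.1). Each of the $j+2\le C\log n$ terms on the right is $\lesssim2^{-\beta j}$.

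**Each $z_v/h$ is regular.** We argue by induction on $v$. The coordinates of $\delta_v/h$ are linear combinations of polynomials and of $z_1/h,\dots,z_{v-1}/h$. So they are regular, and they are bounded by (A.1).

Taylor's formula for $g_v$ gives, with multi-indices $k$,

$$\frac{z_v}h=\sum_{|k|\le s}\frac1{k!}\,\theta_k\cdot\Big(\frac{\delta_v}h\Big)^k+O(h^{\beta-1}),\qquad\theta_k=h^{|k|-1}(\partial^kg_v)(p_v).\tag{A.2}$$

On each grid cube of side $H2^{-j}$, replace $\partial^kg_v$ by its Taylor polynomial of degree $s-|k|$. Composing with $p_v$ gives an element of $V_j^{s^2}$. Since $H^\beta=h$ and $2^j\le H/h$,

$$\operatorname{dist}(\theta_k,V_j^{s^2})\le Ch^{|k|-1}(H2^{-j})^{\beta-|k|}=C\Big(\frac{2^jh}H\Big)^{|k|}2^{-\beta j}\le C2^{-\beta j}.$$

Thus every $\theta_k$ is regular, and it is bounded when $|k|\ge1$. The term $k=0$ in (A.2) is $\theta_0$ itself, and every other term is a product of bounded regular functions. The remainder is regular too, because $h^{\beta-1}=(h/H)^\beta\le2^{-\beta J}$. This completes the induction.

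It follows that $f/h$ is regular. Taking $j=J$ gives

$$\operatorname{dist}(f,V_J^r)\lesssim h2^{-\beta J}\le2^\beta h(h/H)^\beta=2^\beta m^{-\beta^2}.\qquad\blacksquare$$

## Appendix B: Deferred Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Fix piecewise polynomial functions $\omega$ and $\zeta$ of class $C^{s+1}$, with values in $[0,1]$. The function $\omega$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\zeta$ is nonzero and supported in $(1/4,3/4)^t$.

For a small constant $\gamma>0$, define

$$z_j=\frac\gamma M\sum_{i\in[m]}\sigma_j(i)\,\omega(mx_j-i)\quad(j>t),\qquad g(u)=\gamma A\sum_{i\in[M]^t}\tau(i)\,\zeta(Mu-i).$$

The bumps in each sum have disjoint supports, and $M\ge m^\beta$. So these gates have $\beta$-norm at most $C\gamma$. Choose $\gamma$ with $C\gamma\le1$, $d\gamma\le1/4$ and $2^d\gamma\le1$. Set

$$f(x)=\sum_{e\in\{\pm1\}^{\{t+1,\dots,d\}}}\Big(\prod_{j>t}e_j\Big)\,g\Big(x_1+\sum_{j>t}e_jz_j,\;x_2,\dots,x_t\Big).$$

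This uses $W_0$ gates.

The shift of $x_1$ is at most $1/(4M)$. So on cell $\kappa$, only the bump indexed by $(\kappa_1,\dots,\kappa_t)$ contributes. Substituting $e_j\mapsto e_j\sigma_j(\kappa_j)$ gives $f=\chi(\kappa)\Psi$, where

$$\Psi(x)=\gamma A\sum_e\Big(\prod_{j>t}e_j\Big)\,\zeta\Big(\xi_1+\gamma\sum_{j>t}e_j\omega(\xi_j),\;\xi_2,\dots,\xi_t\Big)$$

and $\xi\in[0,1]^d$ is the position of $x$ within its cell. Clearly $|\Psi|\le A$.

Where all $\omega(\xi_j)=1$, the sum is an iterated central difference of $\zeta$, supported in $(0,1)^t$. It is not identically zero, since its Fourier transform is that of $\zeta$ times a power of a sine. It does not depend on $m$, so $\|\Psi\|^2\ge cA^2$. $\blacksquare$

**Proof of Remark 2.** Take two more fixed spline functions of class $C^{s+1}$ with values in $[0,1]$. The first, $\tilde\omega$, is supported in $(1/4,3/4)$ and equals $1$ on an interval. The second, $\rho$, vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For $j=1,\dots,d$, use the gates

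$$z_j=\frac\gamma M\sum_i\frac{1-\sigma_j(i)}2\,\omega(mx_j-i),\qquad z_j'=\frac\gamma M\sum_i\tilde\omega(mx_j-i).$$

For a small constant $\gamma'$, one bivariate gate then computes

$$f=\gamma'A\cos\Big(\frac{\pi M}\gamma\sum_jz_j\Big)\,\rho\Big(\frac M\gamma\sum_jz_j'-d+1\Big).$$

Wherever the last factor is nonzero, every $\tilde\omega$ term is positive, so every $\omega$ term equals $1$. There the cosine equals $\prod_j\sigma_j(\kappa_j)$. This is a family of the form in Lemma 2 with $N=m^d$ cells, and both proofs apply to it. $\blacksquare$

**Proof of Lemma 3.** Each bit of $G_{\kappa_j}(\cdot)$ is a predicate of $k$ bits of its argument. The predicate and the $k$ addresses depend only on $\kappa_j$ and on the address of the output bit.

Unrolling this recursion gives a $k$-ary tree of depth $d$, with an address $r_w\in[S]$ at each node $w$. The root has address $0$. If $w$ has depth $l$, the addresses of its children are functions of the pair $(\kappa_{d-l},r_w)$.

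The value $\chi(\kappa)$ is a fixed Boolean function of $P=P(k,d)$ bits: the truth tables at the internal nodes and the seed bits at the leaves. Each of these bits is also a function of one pair $(\kappa_j,r_w)$.

We first compute $\chi$ on the set where every $mx_j-\kappa_j\in[1/4,3/4]$. On this set, a 1-Lipschitz staircase gate maps $x_j$ to $\kappa_j/(2m)$.

Put $a_l=1/(2mS^{l+1})$, and store an address at depth $l$ as the number $r_wa_l$. For distinct pairs $(\kappa_j,r_w)$, the sums $\kappa_j/(2m)+r_wa_l$ are distinct multiples of $a_l$. So every map from these sums into $[0,a_l]$ extends by linear interpolation to a 1-Lipschitz gate.

Since $Sa_{l+1}=a_l$, such gates compute all the stored addresses. They also compute the $i$-th of the $P$ bits multiplied by $2^{-i}a_d$, for $i=1,\dots,P$. The sum of these $P$ values is a multiple of $2^{-P}a_d$ that determines all the bits. One more 1-Lipschitz gate maps this sum to

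$$z=A\chi(\kappa),\qquad A=2^{-P-1}a_d,$$

and we may take $|z|\le A$ everywhere.

Each tent function in the definition of $\Psi$ is 1-Lipschitz, because $4Am\le1$. Their minimum is computed using $\min(a,b)=a-(a-b)_+$. Finally, set

$$f=z-(z-\Psi)_++(-z-\Psi)_+,$$

which clips $z$ to $[-\Psi,\Psi]$. It equals $\chi\Psi$ on the set above. Off that set, both $f$ and $\Psi$ vanish. The number of gates depends only on $k$ and $d$. $\blacksquare$

## Appendix C: Proof of Proposition 4

Let $m=\lceil n^{1/(2\beta+d)}\rceil$, $N=m^d$ and $a=\gamma m^{-\beta}$, for a small constant $\gamma\le1$. The functions

$$e_k(x)=\sqrt2\cos(2\pi\langle k,x\rangle),\qquad k\in\{1,\dots,m\}^d,$$

are orthonormal. Each $\pm ae_k$ is a single gate applied to $\langle k/m,x\rangle$, so it lies in $\mathcal F_W$.

Choose $f$ uniformly among these $2N$ functions. Its coefficient vector has mean zero and covariance $(a^2/N)I$. The average risk of a linear estimator depends only on these two moments, so it is at least the Bayes risk under the Gaussian prior with the same moments.

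Let $\Phi_{ik}=e_k(x_i)$, so that $\mathbb E\Phi^\top\Phi=nI$. By Jensen's inequality and $Na^{-2}\ge n$, that Bayes risk is

$$\mathbb E\operatorname{tr}\big(Na^{-2}I+\Phi^\top\Phi\big)^{-1}\ge\frac N{Na^{-2}+n}\ge\frac{a^2}2\ge c\,n^{-2\beta/(2\beta+d)}.\qquad\blacksquare$$
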